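# Ghost Variables and Algebraic Certificates of Non-termination for Polynomial Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial loop with inequalities in its guard runs forever if all real zeros of its polynomial invariants satisfy the guard. Bayarmagnai, Mohammadi and Prébet showed by an example that this criterion is not necessary. Their example disappears when one auxiliary ("ghost") variable is added to the loop, and we ask how far such variables can go.

When the update map has a polynomial inverse, the answer is exact. The criterion succeeds after adding polynomially updated ghost variables if and only if the initial value lies in a semi-algebraic subset of the guard that is mapped *onto* itself. In particular, no choice of ghost variables proves that the counter $x\leftarrow x+1$ stays positive. For affine loops with real algebraic data, the existence of suitable ghost variables is decidable.

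For an arbitrary polynomial map and an orbit with smooth irreducible Zariski closure, we also determine when a polynomial that is positive along the orbit yields a sum of squares of rational recursive sequences. The sequence $0,1,2,\dots$ is not such a sum.

## 1 Introduction

Polynomial invariants are equations, whereas loop guards usually contain inequalities. Over the reals, equations can imply inequalities, so invariants can still prove that such a loop never stops. We consider loops $\mathcal L(a,\mathcal S,F)$ of the form

```
x := a
while x ∈ S do
    x ← F(x)
```

where $a\in\mathbb R^n$, the set $\mathcal S\subseteq\mathbb R^n$ is semi-algebraic, and $F$ is a real polynomial map. We write $a_k=F^k(a)$. A *polynomial invariant* is a real polynomial vanishing at every $a_k$, the guard being ignored.

By [3, Proposition 4.3], the loop never terminates if the common real zeros of some polynomial invariants lie in $\mathcal S$. In [3, Example 7], this criterion fails for the map $(x_1,x_2)\mapsto(2x_1,2x_2)$ with guard $x_1>0$. However, add a variable with update $y\leftarrow y/\sqrt2$ and a suitable initial value. Then $x_1y^2-1$ is an invariant, and its real zeros satisfy $x_1>0$. This suggests the following notion.

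**Definition 1.1.** A *ghost extension* of $\mathcal L(a,\mathcal S,F)$ consists of a point $b\in\mathbb R^m$ and a real polynomial map $G:\mathbb R^{n+m}\to\mathbb R^m$. The extended loop iterates $(x,y)\mapsto(F(x),G(x,y))$ from $(a,b)$. The extension is a *certificate* if the extended loop has polynomial invariants whose common real zeros lie in $\mathcal S\times\mathbb R^m$.

Equivalently, the real points of the Zariski closure of the extended orbit project into $\mathcal S$. Their projection is a semi-algebraic set $Q$ with $a\in Q\subseteq\mathcal S$ and $F(Q)\subseteq Q$. Every semi-algebraic set is the projection of a real algebraic set, so one might expect any such $Q$ to yield a certificate. This turns out to be false.

**Our contributions.** We study which loops have a certificate, with no restriction on the number or degree of the ghost updates.

1. If $F$ has a polynomial inverse, a certificate exists if and only if there is a semi-algebraic set $T$ with $a\in T\subseteq\mathcal S$ and $F(T)=T$ (Theorem 3.2).
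2. For affine loops with real algebraic data, invertible or not, Algorithm 1 decides whether a certificate exists (Theorem 4.2).
3. Let $F$ be arbitrary, and assume the Zariski closure of the orbit is smooth and irreducible. We characterize the positive sequences $h(a_k)$ that are sums of squares of rational recursive sequences (Theorem 4.3). This gives a necessary condition for certificates of such loops. It also shows that the sequences $k$ and $2^k-1$ are not sums of this kind (Corollary 4.4).

**Related works.** The criterion above is from [3], and its extended version [4] gives further conditions relating invariants to termination. Auxiliary variables are classical in program logics [14]. The invariant $x_1y^2=1$ is the discrete form of a device of Platzer [15]. Platzer and Tan [16] use ghost variables to obtain complete proof systems for invariants of differential equations. Their systems also reason directly about inequalities, whereas a certificate propagates only equations.

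Semi-algebraic sets with $F(Q)\subseteq Q$ are synthesized for linear loops in [1, 11]. Our results show that these are strictly more powerful than certificates.

Cadilhac et al. [7] prove that certain given sequences are not polynomial recursive, using periodicity modulo primes and cancelling polynomials. Rational recursive sequences are studied in [8]. Here we must exclude all possible auxiliary sequences at once, and we do so topologically.

Two of our tools are known. Powers of a degree-one class in equivariant cohomology detect real points; see for instance [9]. Signatures of quadratic forms separate the connected components of a real affine variety, by Mahé [13] and Brumfiel [6]. To our knowledge, neither the question studied here nor the stabilization result behind our answer (Proposition 2.3) has appeared before.

## 2 Constraining the real points of an extended loop

Varieties and maps are defined over $\mathbb R$. A variety $X$ is identified with its complex points, and irreducibility is meant over $\mathbb C$. We write $X(\mathbb R)$ for its real points and $X_{\rm reg}$ for its smooth locus. Preimages of real sets are taken among real points.

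Let $X$ be irreducible. A subset of $X(\mathbb R)$ is *thin* if it is not Zariski dense in $X$. We write $A\approx B$ if the symmetric difference of $A$ and $B$ is thin. We use the following standard facts [5, Chapters 2 and 3].

- Thin sets are nowhere dense in the manifold $X_{\rm reg}(\mathbb R)$. Their preimages under dominant morphisms are thin.
- A semi-algebraic set with no interior point in $X_{\rm reg}(\mathbb R)$ is thin.
- If $A$ is semi-algebraic and nonempty, then $\dim(\overline A\setminus A)<\dim A$, where $\overline A$ is the Euclidean closure.

For semi-algebraic $A\subseteq X(\mathbb R)$, let $A^\sharp$ be the interior of $\overline A\cap X_{\rm reg}(\mathbb R)$ in $X_{\rm reg}(\mathbb R)$. It is the largest open set $O\subseteq X_{\rm reg}(\mathbb R)$ with $O\setminus A$ thin. It is semi-algebraic, satisfies $A^\sharp\approx A$, and depends only on the $\approx$-class of $A$.

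The first lemma reduces the study of an orbit to an irreducible variety.

**Lemma 2.1.** Let $\Psi$ be a rational self-map of an affine space, and let $z_{k+1}=\Psi(z_k)$ be a sequence of real points at which $\Psi$ is regular. There exist $k\ge0$ and $q\ge1$ such that the Zariski closure $V$ of $\{z_{k+qi}:i\ge0\}$ is irreducible and $\Psi^q$ restricts to a dominant rational self-map of $V$.

*Proof.* By Noetherianity, choose $(k,q)$ with $V$ minimal. Every sub-progression then has closure $V$.

Each irreducible component $V_\nu$ is the closure of the points of the progression that it contains. Hence $\Psi^q$ is defined on a dense open subset of $V_\nu$, and the closure of the image is an irreducible subset of $V$. These closures together contain $z_{k+qi}$ for all $i\ge1$, so they cover $V$. Thus $\Psi^q$ permutes the components.

If $t$ is the order of this permutation, all points $z_{k+qti}$ lie in one component. By minimality, that component is $V$. ∎

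The next lemma is topological. Cohomology has coefficients in $\mathbb F_2$. For a continuous map $\alpha$ between closed manifolds, $\alpha_!$ denotes the push-forward in cohomology given by Poincaré duality.

**Lemma 2.2.** For $i\ge0$, let $N_i$ and $W_i$ be nonempty closed manifolds of dimension $e$ with smooth involutions. Let
$$N_i\xleftarrow{\ \alpha_i\ }W_i\xrightarrow{\ \beta_i\ }N_{i+1}$$
be equivariant continuous maps with $\alpha_{i!}(1)=1$, and put $\gamma_i=\alpha_{i!}\beta_i^*:H^*(N_{i+1})\to H^*(N_i)$. Assume that, for some $s\ge 1$, all composites $\gamma_i\gamma_{i+1}\cdots\gamma_{i+l-1}$ with $i\ge0$ and $l\ge s$ have the same rank. Then:

(a) if $N_i$ has a fixed point, so does $N_{i+1}$;

(b) if some $N_i$ has a fixed point, so does $N_{(e+1)s}$.

*Proof.* Give the sphere $S^{e+2}$ the antipodal involution, and let $\widehat N_i$ be the quotient of $N_i\times S^{e+2}$ by the diagonal involution. For $0\le k\le e+1$, put
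$$A_i^k=H^k(\widehat N_i),\qquad B_i^k=H^k(N_i\times S^{e+2})=H^k(N_i).$$
Let $\omega_i\in A_i^1$ be the class of the double cover of $\widehat N_i$. Its Gysin sequence
$$B_i^{k-1}\xrightarrow{\ \tau\ }A_i^{k-1}\xrightarrow{\ \omega\ }A_i^k\xrightarrow{\ \rho\ }B_i^k \tag{1}$$
is exact. Here $\tau$ is the transfer, $\omega$ is multiplication by $\omega_i$, and $\rho$ is the pull-back, which is injective for $k=0$.

*Detecting fixed points.* A fixed point of $N_i$ gives a section of $\widehat N_i\to\mathbb{RP}^{e+2}$, so $\omega_i^{e+1}\ne0$. If there is no fixed point, then $\omega_i$ is pulled back from the quotient of $N_i$, a manifold of dimension $e$, so $\omega_i^{e+1}=0$.

*Transition maps.* The maps $\alpha_i,\beta_i$ induce maps on the products with $S^{e+2}$ and on the quotients. The formula $\alpha_{i!}\beta_i^*$ therefore defines maps $A^k_{i+1}\to A^k_i$ and $B^k_{i+1}\to B^k_i$. The latter equals $\gamma_i$, by the Künneth formula.

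These maps commute with (1). For $\beta_i^*$ this is naturality. The map $\alpha_{i!}$ commutes with $\tau$ by functoriality of push-forward, and with $\omega$ by the projection formula. It commutes with $\rho$ because $\rho$ is Poincaré dual to the homology transfer, which is natural.

Since $\rho$ is injective in degree zero, the transition maps on $A^0$ send $1$ to $1$. Hence they send $\omega_{i+1}^{e+1}$ to $\omega_i^{e+1}$. This proves (a).

*Inverse limits.* Let $A^k_\infty$ and $B^k_\infty$ be the inverse limits over $i$. All groups in (1) are finite, so (1) remains exact in the limit.

Let $E_i$ be the image of $H^*(N_{i+s})$ in $H^*(N_i)$. By the rank hypothesis, $\gamma_i$ maps $E_{i+1}$ bijectively onto $E_i$. Since the maps preserve degrees,
$$B^k_\infty\to B^k_i\ \text{ is injective and has the same image as }\ B^k_{i+s}\to B^k_i. \tag{2}$$

We claim that, for $0\le k\le e+1$, an element $x\in A^k_\infty$ whose component $x_{ks}$ vanishes is zero. By (2), we have $\rho(x)=0$, which settles the case $k=0$.

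For $k\ge1$, write $x=\omega y$ with $y\in A^{k-1}_\infty$. Since $\omega y_{ks}=0$, we have $y_{ks}=\tau(b)$ for some $b\in B^{k-1}_{ks}$. By (2), the image of $b$ in $B^{k-1}_{(k-1)s}$ is the component of some $b'\in B^{k-1}_\infty$. Then $y-\tau(b')$ vanishes at index $(k-1)s$. By induction $y=\tau(b')$, so $x=\omega\tau(b')=0$. This proves the claim.

If $N_{(e+1)s}$ has no fixed point, the claim applies to $x=(\omega_i^{e+1})_i$. Then no $N_i$ has a fixed point, which proves (b). ∎

We now apply this to the fibres of an extension. The proposition says that, up to thin sets, the successive preimages of the projected real locus increase and then stabilize.

**Proposition 2.3.** Let $\pi:V\to X$ be a dominant morphism of irreducible varieties. Let $\Phi:X\to X$ be a dominant morphism and $\Gamma:V\dashrightarrow V$ a dominant rational map with $\pi\circ\Gamma=\Phi\circ\pi$. Put $P=\pi(V_{\rm reg}(\mathbb R))$. Then:

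(a) $P\setminus\Phi^{-1}(P)$ is thin;

(b) $\Phi^{-j}(P)\approx\Phi^{-j-1}(P)$ for some $j\ge0$.

*Proof.* *Smooth projective models.* Apply Hironaka's resolution of singularities over the field $\mathbb R(X)$ and spread out. This gives a smooth dense open set $U\subseteq X$ and a smooth projective family $N\to U$ that is birational to $V$ over $X$.

The map $\Gamma$ induces a rational map from $N$ to the pull-back of $N$ by $\Phi$. Resolve its indeterminacy over $\mathbb R(X)$ and spread out again. We obtain a dense open set $U_1\subseteq U\cap\Phi^{-1}(U)$, a smooth projective family $W\to U_1$, and algebraic families of morphisms
$$N_c\xleftarrow{\ \alpha_c\ }W_c\xrightarrow{\ \beta_c\ }N_{\Phi(c)}\qquad(c\in U_1).$$
After shrinking $U_1$, each $\alpha_c$ is an isomorphism between dense open subsets, so $\alpha_{c!}(1)=1$. Let $e$ be the real dimension of the fibres, and put $\gamma_c=\alpha_{c!}\beta_c^*$.

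Let $P'=\{c\in U(\mathbb R):N_c(\mathbb R)\ne\emptyset\}$. The smooth varieties $V_{\rm reg}$ and $N$ have a common dense Zariski open subset $V^0$, whose real points are dense in the real points of each. So both $P$ and $P'$ lie between $\pi(V^0(\mathbb R))$ and its closure. Hence $P\approx P'$, and it suffices to treat $P'$.

*Ranks.* For $l\ge1$, let $U_l$ be the set of complex points $c$ with $c,\Phi(c),\dots,\Phi^{l-1}(c)\in U_1$. It is a dense Zariski open subset of $X$, hence connected.

By Ehresmann's theorem, $N$ and $W$ are locally trivial families of manifolds. Locally in $c$, the maps $\alpha_c$ and $\beta_c$ thus vary by homotopies between fixed manifolds. The rank of
$$\gamma_c\,\gamma_{\Phi(c)}\cdots\gamma_{\Phi^{l-1}(c)}$$
is therefore locally constant on $U_l$, so it is a constant $r_l$. Since $r_{l+1}\le r_l$, there is $s\ge1$ with $r_l=r_s$ for all $l\ge s$. Put $j=(e+1)s$.

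*Real fibres.* Let $\Omega=X(\mathbb R)\cap\bigcap_lU_l$. By Baire's theorem, $\Omega$ is dense in $X_{\rm reg}(\mathbb R)$. For $c\in\Omega$, Lemma 2.2 applies to the fibres over $c,\Phi(c),\Phi^2(c),\dots$, with complex conjugation as the involution. It gives
$$c\in P'\Rightarrow\Phi(c)\in P',\qquad \Phi^j(c)\in P'\Leftrightarrow\Phi^{j+1}(c)\in P'.$$
The set of real $c$ where either statement fails is semi-algebraic and disjoint from $\Omega$. It is therefore thin. ∎

*Remark 1.* For the counter $\Phi(x)=x+1$, the fibres may degenerate at $x=0$, where real points would first appear. The proof passes around such values in the complex plane. This forces the same ranks on both sides of them.

## 3 Generating ghost variables

### 3.1 Invariant quadratic forms

Our ghost variables will record that a symmetric matrix keeps its signature along the orbit. The matrix comes from the following theorem.

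For an affine variety $U$, let $\operatorname{Witt}(U)$ be the Witt group of nondegenerate symmetric forms on finitely generated projective $\mathbb R[U]$-modules. On $U(\mathbb R)$, such a form splits into a positive and a negative vector bundle. Their difference defines a natural homomorphism
$$\lambda:\operatorname{Witt}(U)\to KO(U(\mathbb R)),$$
and its virtual rank at a point is the signature at that point. *Brumfiel's theorem* states that the kernel and cokernel of $\lambda$ are 2-primary torsion groups ([6]; see also [12, Introduction and §6]).

**Lemma 3.1.** Let $\varphi,\psi:U'\to U$ be morphisms of smooth affine varieties. Let $T\subseteq U(\mathbb R)$ be open and closed, with $\varphi^{-1}(T)=\psi^{-1}(T)$. Then, for some $r$, there are a symmetric matrix $M\in GL_r(\mathbb R[U])$ and a matrix $C\in GL_r(\mathbb R[U'])$ such that:

(a) $C^{t}\,(M\circ\psi)\,C=M\circ\varphi$;

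(b) for $x\in U(\mathbb R)$, the signature of $M(x)$ is nonzero if and only if $x\in T$.

*Proof.* Write $R=\mathbb R[U]$ and $R'=\mathbb R[U']$. Let $\varepsilon\in KO(U(\mathbb R))$ be the class of the bundle that is trivial of rank one on $T$ and zero elsewhere. Then $\varphi^*\varepsilon=\psi^*\varepsilon$.

By Brumfiel's theorem for $U$, there is a form $E$ such that $\lambda(E)$ is a positive multiple of $\varepsilon$. By the same theorem for $U'$, the class $\varphi^*E-\psi^*E$ is torsion. Replacing $E$ by a multiple, we may assume $\varphi^*E=\psi^*E$ in $\operatorname{Witt}(U')$.

Let $\mathbb H(L)$ denote the hyperbolic form on $L\oplus L^*$. Choose $L$ such that the module $E\oplus L$ is free. Since $E\cong E^*$, the form $E\perp E\perp\mathbb H(L)$ is free as a module. We may therefore also assume that $E$ is free, say of rank $d$.

Equality in the Witt group gives an isometry
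$$\varphi^*E\perp\mathbb H(L_1)\cong\psi^*E\perp\mathbb H(L_2).$$
Let $L_0$ be the underlying module, so $L_0\cong R'^d\oplus L_i\oplus L_i^*$ for $i=1,2$. As $\mathbb H(L_i^*)\cong\mathbb H(L_i)$, doubling the isometry and adding $\mathbb H(R'^d)$ gives
$$\varphi^*(E\perp E)\perp\mathbb H(L_0)\cong\psi^*(E\perp E)\perp\mathbb H(L_0).$$
By adding the hyperbolic form of a complement, we may replace $L_0$ by a free module $R'^{u}$.

The free form $E\perp E\perp\mathbb H(R^{u})$ thus has isometric pull-backs under $\varphi$ and $\psi$. Its signature is positive on $T$ and zero elsewhere. Take for $M$ its Gram matrix, and for $C$ the matrix of the isometry. ∎

### 3.2 Loops with an invertible update

We can now prove the main result. We use one simple observation several times. If an automorphism maps a Zariski closed set into itself, then it maps it onto itself, because the descending chain of images stabilizes.

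**Theorem 3.2.** Assume that $F$ has a polynomial inverse. The following are equivalent.

(i) The loop $\mathcal L(a,\mathcal S,F)$ has a certificate.

(ii) There is a semi-algebraic set $T$ with $a\in T\subseteq\mathcal S$ and $F(T)=T$.

*Proof.* (i)⇒(ii). Let $(z_k)$ be the extended orbit, $\widetilde X$ its Zariski closure, and $\pi$ the projection to the $x$-coordinates. The set $Q=\pi(\widetilde X(\mathbb R))$ satisfies $F(Q)\subseteq Q\subseteq\mathcal S$.

Take $V\subseteq\widetilde X$ and $q$ from Lemma 2.1, and let $X$ be the Zariski closure of $\pi(V)$. Then $\Phi=F^q$ restricts to an automorphism of $X$. Put $P=\pi(V_{\rm reg}(\mathbb R))\subseteq Q$. Applying $\Phi^j$ to Proposition 2.3(b) gives $\Phi^{-1}(P)\approx P$. Hence $\Phi(P^\sharp)=P^\sharp$.

The set $P^\sharp\setminus Q$ is thin. It is mapped into itself by $\Phi^{-1}$, because $\Phi(Q)\subseteq Q$. Its Zariski closure $Z$ is therefore a proper subset of $X$ with $\Phi(Z)=Z$. Thus $T_0=P^\sharp\setminus Z$ is semi-algebraic and satisfies
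$$T_0\subseteq Q,\qquad \Phi(T_0)=T_0,\qquad T_0\approx P.$$

The orbit points in $V$ are Zariski dense in $V$. So some $z_l$ lies in $V_{\rm reg}$ and projects outside the Zariski closure of $P\setminus T_0$. Then $a_l\in T_0$.

Put $T=T_0\cup F(T_0)\cup\dots\cup F^{q-1}(T_0)$. We have $F(T)=T$ and $T\subseteq Q\subseteq\mathcal S$. Since $F$ is bijective and $a_l\in T$, also $a\in T$.

(ii)⇒(i). Now let $X$ be the Zariski closure of the orbit of $a$. Then $F(X)=X$, and we may replace $T$ by $T\cap X$.

Let $Z$ be the union of the singular locus of $X$ and the Zariski closure of the boundary of $T$ in $X(\mathbb R)$. Then $F(Z)=Z$ and $\dim Z<\dim X$. Since the orbit is dense in $X$, it follows that $a\notin Z$.

*Ghosts that exclude $Z$.* Let $p_1,\dots,p_l\in\mathbb R[x]$ generate the ideal of $Z$. The polynomials $p_j\circ F$ also generate it, so $p_i=\sum_jc_{ij}\cdot(p_j\circ F)$ with $c_{ij}\in\mathbb R[x]$. Add variables $y_1,\dots,y_l$ with updates
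$$y_j\leftarrow\sum_i c_{ij}(x)\,y_i,$$
and call the extended map $F_1$. It preserves the function $\sum_iy_ip_i(x)$. Hence it maps
$$U=\Big\{(x,y)\in X\times\mathbb C^l:\ \sum_i y_ip_i(x)=1\Big\}$$
into itself. This affine variety is smooth, being a bundle of affine spaces over $X\setminus Z$. Choose a real $b$ with $(a,b)\in U$.

*Ghosts that select $T$.* The preimage $T_1$ of $T$ in $U(\mathbb R)$ is open and closed, and $F_1^{-1}(T_1)=T_1$ in $U(\mathbb R)$. Apply Lemma 3.1 with $U'=U$, $\varphi=\mathrm{id}$ and $\psi=F_1$, and represent $M$ and $C$ by polynomial matrices. Add a matrix of variables $Y$, initially the identity, with update
$$Y\leftarrow C(x,y)\,Y.$$

The equations of $U$ are invariants of the resulting loop. By Lemma 3.1(a), so are the entries of
$$Y^{t}M(x,y)\,Y-M(a,b).$$
At a common real zero of these invariants, $Y$ is invertible, so $M(x,y)$ and $M(a,b)$ have the same signature. Lemma 3.1(b) then gives $x\in T\subseteq\mathcal S$. ∎

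Condition (ii) is the same for $F$ and for $F^{-1}$, which gives the following.

**Corollary 3.3.** If $F$ has a polynomial inverse, then $\mathcal L(a,\mathcal S,F)$ has a certificate if and only if $\mathcal L(a,\mathcal S,F^{-1})$ has one.

**Example 1.** The following loops never terminate, but their reversals do. Hence none has a certificate.

| Update | Initial value | Guard |
|---|---|---|
| $x\leftarrow x+1$ | $1$ | $x>0$ |
| $x\leftarrow 2x$ | $2$ | $x>1$ |
| $(x_1,x_2)\leftarrow(x_2,x_1+x_2)$ | $(0,1)$ | $x_2>0$ |

In the first two rows, the guard itself is mapped into itself.

**Example 2.** The loop Fib1 of [3] has the update $F(x)=(x_2,\,x_3,\,2x_2x_3-x_1)$. Give it the guard $x_1^2<1$, and start at a point $a$ where
$$M(x)=\begin{pmatrix}1&x_1&x_3\\x_1&1&x_2\\x_3&x_2&1\end{pmatrix}$$
is positive definite. The invariant found in [3] is, up to sign, $\det M(x)-\det M(a)$. It does not imply the guard, since it has real zeros with $x_1=x_2$ arbitrarily large.

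Add ghost vectors $v_1,v_2,v_3\in\mathbb R^3$ with initial Gram matrix $M(a)$ and update
$$(v_1,v_2,v_3)\leftarrow(v_2,\ v_3,\ 2x_3v_3-v_1).$$
A direct computation shows that their Gram matrix remains equal to $M(x)$. At a real zero of all these invariants, $M(x)$ is positive semidefinite and invertible, so $x_1^2<1$. This certificate is a version of the classical realization of the trace map on $SU(2)$; see [17].

*Remark 2.* Suppose the loop has real algebraic data. Fix the number and degrees of the ghost updates and of the invariants. Require that the real zero set of the invariants contain $(a,b)$, be mapped into itself, and project into $\mathcal S$. This is a first-order condition on $b$ and the coefficients.

Every solution is a certificate, and every certificate gives a solution by taking generators of its invariant ideal. So when a certificate exists, enumerating sizes and applying quantifier elimination finds one with real algebraic coefficients.

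## 4 Applications and further results

### 4.1 Affine loops

An affine map becomes invertible after finitely many steps. The next lemma lets us discard those steps.

**Lemma 4.1.** The loop $\mathcal L(a,\mathcal S,F)$ has a certificate if and only if $a\in\mathcal S$ and $\mathcal L(F(a),\mathcal S,F)$ has one.

*Proof.* For the forward direction, drop the first state. Conversely, let $(b,G)$ be a certificate for the loop starting at $F(a)$. Add a variable $t$, start at $(a,b,1)$, and use the updates
$$y\leftarrow tb+(1-t)G(x,y),\qquad t\leftarrow0.$$
The Zariski closure of the new orbit consists of the point $(a,b,1)$ and the old closure placed in $\{t=0\}$. ∎

Let $F$ be affine. The descending chain of affine subspaces $F^i(\mathbb R^n)$ stabilizes by step $n$, so $F$ is bijective on $F^n(\mathbb R^n)$.

**Algorithm 1** (HasCertificate).

*Input:* an affine loop $\mathcal L(a,\mathcal S,F)$ with real algebraic data.

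*Output:* whether it has a certificate.

1. If one of $a_0,\dots,a_{n-1}$ is outside $\mathcal S$, return False.
2. Let $A$ be the restriction of $F$ to $F^n(\mathbb R^n)$, written as a matrix in homogeneous coordinates.
3. Compute the Zariski closure $\mathbb G$ of the group generated by $A$.
4. Compute the identity component $K$ of the Lie group $\mathbb G(\mathbb R)$, and the least $q\ge1$ with $A^q\in K$.
5. Return whether $T_{\min}=\bigcup_{i<q}A^iK\cdot a_n$ is contained in $\mathcal S$.

**Theorem 4.2.** Algorithm 1 terminates and decides whether an affine loop with real algebraic data has a certificate.

*Proof.* Step 3 is effective by the algorithm of [10] for the Zariski closure of a finitely generated matrix group. Connected components and inclusions of semi-algebraic sets are computable [2]. The integer $q$ exists because $\mathbb G(\mathbb R)$ has finitely many components.

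By Lemma 4.1, it remains to treat the loop starting at $a_n$. We may restrict it to $F^n(\mathbb R^n)$, since polynomials on an affine subspace extend to $\mathbb R^n$. By Theorem 3.2, it suffices to show that $T_{\min}$ is the smallest semi-algebraic set $T$ in this subspace with $a_n\in T=A(T)$.

The set $T_{\min}$ has these properties. For any such $T$, the set $H=\{g\in\mathbb G(\mathbb R):g(T)=T\}$ is a semi-algebraic subgroup containing $A$. It is Zariski dense in $\mathbb G$, so it has full dimension and contains an interior point. Thus $H$ is an open subgroup and contains $K$. Hence $T_{\min}\subseteq T$. ∎

### 4.2 Non-invertible maps and sums of squares

Following [8], but over $\mathbb R$, a sequence is *rational recursive* if it is a coordinate of an orbit $z_{k+1}=\Psi(z_k)$. Here $\Psi$ is a real rational map whose denominators vanish at none of the real points $z_k$.

We use two closure properties, each obtained by adding one variable. A rational function whose denominator vanishes at no $z_k$ gives a rational recursive sequence along the orbit. Also, prepending a term to a rational recursive sequence gives another one.

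We also use the Positivstellensatz [5, §4.4]. If a polynomial $f$ is positive on a real algebraic set $\Sigma$, then $s_1f=1+s_2$ on $\Sigma$ for some sums of squares of polynomials $s_1,s_2$. Then $s_1$ has no zero on $\Sigma$, and
$$f=s_1(1+s_2)/s_1^2 \tag{3}$$
is a sum of squares of rational functions defined everywhere on $\Sigma$.

**Theorem 4.3.** Let $F$ be any real polynomial map, and assume that the Zariski closure $X$ of the orbit $(a_k)$ is smooth and irreducible. For $h\in\mathbb R[x]$, consider the following statements.

(i) The sequence $h(a_k)$ is a finite sum of squares of rational recursive sequences.

(ii) There are $j\ge0$ and an open semi-algebraic set $T\subseteq X(\mathbb R)$ containing $a$ such that $F^{-1}(T)\approx T$ in $X(\mathbb R)$ and $h\circ F^j\ge0$ on $T$.

Then (i) implies (ii). If $h(a_k)>0$ for all $k$, then (ii) implies (i).

*Proof.* If $X$ is a point, both implications are immediate. Otherwise every tail of the orbit is dense in $X$, and $F$ is dominant on $X$. Every arithmetic progression of the orbit is also dense, since finitely many of its images cover a tail.

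We start with an observation. Let $T\subseteq X(\mathbb R)$ be semi-algebraic with $F^{-1}(T)\approx T$. Put
$$T_+=T^\sharp,\qquad T_-=(X(\mathbb R)\setminus T)^\sharp,\qquad B=X(\mathbb R)\setminus(T_+\cup T_-).$$
The sets $T_\pm$ are open and disjoint, and $B$ is thin. Each $F^{-1}(T_\pm)$ is open and $\approx T_\pm$. By the maximality property of $\sharp$,
$$F^{-1}(T_\pm)\subseteq T_\pm,\qquad\text{and hence}\qquad F(B)\subseteq B. \tag{4}$$

(i)⇒(ii). Run $F$ and the recurrences for the summands side by side. This gives an orbit $z_{k+1}=\Psi(z_k)$ projecting to $(a_k)$, with coordinates $y_i$ such that $h(a_k)=\sum_iy_i(z_k)^2$.

Take $V$ and $q$ from Lemma 2.1. The projection $\pi:V\to X$ is dominant; put $P=\pi(V_{\rm reg}(\mathbb R))$. For each $l\ge0$, the identity
$$h\circ F^l\circ\pi=\sum_i(y_i\circ\Psi^l)^2$$
holds at the orbit points, hence as rational functions on $V$. By continuity, $h\circ F^l\ge0$ on $P$.

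Apply Proposition 2.3 with $\Phi=F^q$, and let $j_0$ be the integer in part (b). Put
$$T=\bigcup_{i=0}^{q-1}F^{-(qj_0+i)}(P),\qquad j=q(j_0+1).$$
Then $F^{-1}(T)\approx T$, and $h\circ F^j\ge0$ on $T$, hence on $T_+$.

By part (a), the set $P\setminus T_+$ is thin. Some orbit point $z_l\in V_{\rm reg}$ projects outside its Zariski closure, so $a_l\in T_+$. By (4), $a\in T_+$. Thus $T_+$ satisfies (ii).

(ii)⇒(i). Since $T$ is open, $T\subseteq T_+\subseteq\overline T$. So $a\in T_+$, and $h\circ F^j\ge0$ on $T_+$.

The Zariski closure $Z$ of $B$ is a proper subset of $X$, and $F(Z)\subseteq Z$ by (4). Hence $Z$ contains no $a_k$. Let $p$ be the sum of the squares of real generators of its ideal, and put
$$U=\{x\in X:p(x)\ne0\},\qquad U'=\{x\in U:p(F(x))\ne0\}.$$
Then $U(\mathbb R)=X(\mathbb R)\setminus Z$, and every $a_k$ lies in $U'$.

The set $T_+\cap U$ is open and closed in $U(\mathbb R)$. By (4), it has the same preimage under the inclusion $U'\to U$ and under $F:U'\to U$. Lemma 3.1 gives matrices $M$ and $C$ with $C^{t}(M\circ F)C=M$ on $U'$.

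Define
$$Y_0=I,\qquad Y_{k+1}=C(a_k)Y_k,\qquad w_k=\frac1{p(a_k)\,h(a_{k+j})}.$$
The points $(a_k,w_k,Y_k)$ form an orbit of a rational map whose denominators do not vanish along it. They lie in the set $\Sigma$ of real solutions of
$$x\in X,\qquad w\,p(x)\,h(F^j(x))=1,\qquad Y^{t}M(x)Y=M(a).$$
This is a real algebraic set, because the second equation expresses $1/p$ as a polynomial.

On $\Sigma$, the matrices $M(x)$ and $M(a)$ have the same signature, so $x\in T_+$. Thus $h\circ F^j$ is nonnegative and nonzero on $\Sigma$. By (3), the sequence $h(a_{k+j})$ is a sum of squares of rational recursive sequences. The first $j$ terms of $h(a_k)$ are positive, so prepending $j$ suitable terms to each summand gives (i). ∎

**Corollary 4.4.** Neither $(k)_{k\ge0}$ nor $(2^k-1)_{k\ge0}$ is a finite sum of squares of real rational recursive sequences.

*Proof.* Take $(F,a,h)=(x+1,\,0,\,x)$ and $(2x,\,1,\,x-1)$ respectively. In both cases $X=\mathbb C$. If (ii) held, the set $B$ in (4) would be finite and mapped into itself.

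In the first case $B=\emptyset$, so $T_+=\mathbb R$. In the second $B\subseteq\{0\}$, so $T_+\supseteq(0,\infty)$. In both cases $h\circ F^j$ takes negative values on $T_+$, a contradiction. ∎

Thus, although each natural number is a sum of four squares, no rational recurrence produces such representations for all $k$. This remains true with any fixed number of squares and arbitrary real coefficients.

**Corollary 4.5.** Assume that the Zariski closure of the orbit is smooth and irreducible, and that $\mathcal L(a,\mathcal S,F)$ has a certificate. Then condition (ii) of Theorem 4.3 holds for every polynomial $h$ that is positive on $\mathcal S$.

*Proof.* Apply (3) to $h$ on the real zero set of the certificate's invariants. This gives condition (i). ∎

**Example 3.** Let $F(x)=x^3+x+1$, with $a=1$ and guard $x>0$. The map $F$ is an increasing bijection of $\mathbb R$ whose only fixed point is $-1$. So any finite set $B$ with $F(B)\subseteq B$ lies in $\{-1\}$, and condition (ii) would force $T_+\supseteq(-1,\infty)$. Every $F^j$ is negative just to the right of $-1$. Hence this non-terminating loop has no certificate.

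*Remark 3.* For maps that are neither invertible nor affine, we have proved only a necessary condition for certificates. The ghost updates constructed in Theorem 4.3 have denominators, and we do not know when these can be removed.
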